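# Decentralized Optimization on Time-Varying Graphs Under Black-Box Compression: The Limits of Span Methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study decentralized minimization of smooth, strongly convex functions when the graph changes over time and every message passes through a random unbiased compressor. Either feature alone allows accuracy $\varepsilon$ in $O(\log\frac1\varepsilon)$ rounds, with constants that depend on the spectral gap but not on the number $n$ of agents. We show that together they do not, for any *span method*: a method whose vectors are linear combinations of gradients and packets. For a fixed gap, condition number and compression level, the optimal number of rounds, uniformly over $n$ and the dimension, is $\Theta(\varepsilon^{-2})$. The lower bound allows unlimited memory, identifiers, and knowledge of all past graphs.

We then fix $n$ and let $\varepsilon\to0$. We give a method that converges linearly on every jointly connected sequence of directed graphs while storing $n+2$ vectors per agent. If every packet is freshly compressed, no span method storing $n-3$ vectors does so uniformly over the dimension. In that model, with $4\le h\le n/2-2$ stored vectors, the optimal worst-case number of rounds is $(\log\frac1\varepsilon)^{1+\Theta(1/h)}$.

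## 1 Introduction

Many tasks in learning, estimation and control ask $n$ agents to solve

$$\min_{x\in\mathbb R^d}\Big[f(x):=\frac1n\sum_{i=1}^n f_i(x)\Big],\tag{1}$$

where only agent $i$ can evaluate $f_i$. In round $t$, each agent broadcasts a message to its out-neighbors in a directed graph $\mathcal G(t)$.

For smooth, strongly convex functions, changing links and limited bandwidth are each well understood. Without compression, time-varying networks admit linear convergence at a rate set by the condition number and the spectral gap [1]. On fixed networks, linear convergence survives arbitrary unbiased compression, for averaging [2], for optimization [3, 4], and over directed graphs [5]. These compressed methods treat the compressor as a black box. A sender compresses the difference between its state and a reference that its neighbors track, so the compression error shrinks as the method converges.

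When neighbors change, a receiver may not have the reference. Chen, Hashemi and Vikalo [6, 7] avoid the problem for random sparsification. They regard a dropped entry as a failed link and renormalize the weights separately in each coordinate, which uses the internal structure of that compressor. Methods that handle general noisy messages through diminishing gains [8, 9] converge sublinearly. This leaves a basic question: does the black-box theory of compression extend to time-varying graphs?

In this paper we show that, for span methods, it does not.

- **Large networks.** Take any regular graph and reshuffle the agents in every round. In high dimension, every span method then has mean-square error $\Omega(1/T)$ until $T$ is of order $n^{1/3}$, even for averaging under random sparsification (Theorem 1). A method storing one vector attains $O(1/T)$ for problem (1) whenever there are doubly stochastic weights with a spectral gap (Theorem 2).
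- **Networks of fixed size.** Linear convergence returns, with constants depending on $n$, if agents have identifiers and store $n+2$ vectors. They need not know who hears them (Theorem 3). When packets are never reused, this much memory is necessary up to an additive constant, and we quantify the loss from storing less (Theorem 4).

Earlier lower bounds for compressed or bandwidth-limited methods [10, 11, 12] count how quickly new coordinates can be discovered. They yield slowdowns by a factor depending on the compression level. Our bounds ask which agents are able to cancel a given compression error, and they change the dependence on $\varepsilon$. The closest phenomenon we know is the weakness of linear feedback codes on Gaussian broadcast channels with many receivers [13].

## 2 Problem Setting

Each $f_i$ is $L$-smooth and $\mu$-strongly convex, and $\kappa=L/\mu$. The minimizer satisfies $\|x^*\|\le R$, and $\|\nabla f_i(0)\|\le LR$. Outputs $x_1,\dots,x_n$ have *accuracy* $\varepsilon$ if $\frac1n\sum_i\mathbb E\|x_i-x^*\|^2\le\varepsilon^2R^2$. Neighborhoods and degrees exclude the agent itself.

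A *compressor* with parameter $\omega>0$ is a random map with

$$\mathbb E\,Q(v)=v,\qquad \mathbb E\|Q(v)-v\|^2\le\omega\|v\|^2,$$

drawn independently at each call. We call $Q(v)$ a *packet* and $Q(v)-v$ its *error*. Our lower bounds hold for each of two *test compressors*:

- The *sparsifier* keeps $qd$ uniformly chosen entries and divides them by $q=1/(1+\omega)$.
- The *spherical compressor* adds $\sqrt\omega\,\|v\|$ times a uniformly random unit vector.

**Definition 1.** In a *span method*, each agent holds a subspace of $\mathbb R^d$, initially $\{0\}$. In each round, agent $i$:

1. evaluates $\nabla f_i$ at finitely many points of its subspace, adding each result to the subspace;
2. chooses $v$ in its subspace and broadcasts $Q(v)$;
3. adds its own packet and all received packets, and may then pass to a smaller subspace.

Its output lies in its final subspace. All choices may depend on the functions, the identities of the agents, the current graph, and the entire past of the network. They may not depend on future graphs or future draws of $Q$. The method has *memory* $h$ if every subspace has dimension at most $h$ at the end of every round.

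We also consider two larger classes. With *repetition*, an agent may replace step 2 by rebroadcasting one of its own earlier packets. With *forwarding*, it may rebroadcast any packet it has sent or received.

Gradient tracking, push-sum, surplus variables, momentum, error feedback and difference compression all produce span methods. Operations on individual coordinates, such as the renormalization in [6] or the modular arithmetic in [14], do not. Our lower bounds do not apply to those.

We use one of two conditions on the network.

**Assumption 1.** The agents know their weights in doubly stochastic matrices $W^t$, supported on $\mathcal G(t)$ and the diagonal, with $\|W^t-\frac1n\mathbf 1\mathbf 1^T\|_2\le1-1/\chi$.

**Assumption 2.** The graph sequence is fixed in advance, and the union of $\mathcal G(l\mathcal B+1),\dots,\mathcal G((l+1)\mathcal B)$ is strongly connected for every $l\ge0$. Agent $i$ knows $n$, $\mathcal B$, its index, and its current out-degree $d_i^t$.

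## 3 Time-Varying Decentralized Optimization with Black-Box Compression

Throughout, $\beta=1-\frac1{2\kappa}$. Our first method is meant for Assumption 1. It combines the familiar average-preserving quantized update [15] with a geometric schedule of accuracies.

> **Algorithm 1 (Diminishing-gain descent).** Set $x_i=0$ and $t_0=2\chi^2(1+4\omega)$. For $k=1,\dots,K$:
>
> 1. Set $x_i\leftarrow x_i-\nabla f_i(x_i)/L$ and $\delta_k=\beta^k/(8\kappa)$.
> 2. For $t=0,\dots,\lceil16\chi^2(1+\omega)/\delta_k^2\rceil-1$, broadcast $P_i=Q(x_i)$ and, with $W$ the current matrix, set
> $$x_i\leftarrow x_i+\tfrac{2\chi}{t+t_0}\Big(\sum_jW_{ij}P_j-P_i\Big).$$

Our second method is meant for Assumption 2. It uses surplus variables, as in [16, 6], but gives each surplus an address. Suppose each agent $i$ holds a vector $r_i$, and agent $b$ is to learn their sum. In a *delivery to $b$*, agents $i\ne b$ repeatedly broadcast $P_i=Q(r_i)$, agent $b$ broadcasts $P_b=0$, and all agents update

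$$r_i\leftarrow r_i-\gamma d_i^tP_i+\gamma\sum_{j\in\mathcal N^t_{in,i}}P_j.\tag{2}$$

The sum is conserved whoever receives the packets. Lemma 2 gives constants $\gamma$ and $\tau$ for which the surplus outside $b$ halves in root mean square every $\tau$ rounds. A delivery *with factor $a$* runs for $\tau\lceil\log_2(1/a)\rceil$ rounds.

A *tracker* lets $b$ estimate $\sum_iu_i^k$ for $k=1,\dots,K$, where $u_i^0=0$. We use two kinds, with a small constant $\delta$ specified in Appendix D.

- **Persistent.** Add $u_i^k-u_i^{k-1}$ to a stored surplus $r_i$, deliver with factor $\delta$, and report $r_b$.
- **With $p$ checkpoints.** Write $k$ in base $w=\lceil(K+1)^{1/p}\rceil$. Let $l\in\{0,\dots,p-1\}$ be the position of its lowest nonzero digit, and let $k'$ be $k$ with that digit set to zero. Deliver the vectors $u_i^k-u_i^{k'}$ with factor $\delta\beta^{w^{l+1}}$. Report $r_b$ plus the estimate for $k'$, and discard the remaining surplus.

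> **Algorithm 2 (Addressed-surplus descent).** Agent 1 sets $x^1=0$. For $k=1,\dots,K$:
>
> 1. For each $b\ne1$ in turn, a tracker with inputs $u_1^k=x^k$ and $u_i^k=0$ for $i\neq1$ gives $b$ an estimate $x_b^k$. Set $x_1^k=x^k$.
> 2. A tracker with inputs $u_i^k=\nabla f_i(x_i^k)/(nL)$ gives agent 1 an estimate $G^k$.
> 3. Agent 1 sets $x^{k+1}=x^k-G^k$.
>
> Agent $i$ outputs $x_i^K$.

**Remark.** Algorithm 1 has memory $1$. With persistent trackers, Algorithm 2 has memory $n+2$: there are $n$ surpluses, the last gradient, and the iterate. With $p$ checkpoints it has memory $3p+1$. Indeed, an agent needs only one working surplus, together with iterates, local gradients and gradient sums at the nonzero base-$w$ truncations of $k$.

### 3.1 Convergence Analysis

Let $H$ be a directed graph on $n\ge3$ nodes with all in-degrees and out-degrees equal to $\Delta\ge1$. Regular undirected graphs are a special case. In the *reshuffled network*, $\mathcal G(1),\mathcal G(2),\dots$ are independent uniformly random relabelings of $H$. Our main result concerns plain averaging on this network.

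**Theorem 1.** *Fix a test compressor and $T\ge1$, and let $d$ be sufficiently large. There are functions $f_i(x)=\frac12\|x-a_i\|^2$ with $\|a_i\|\le1$ such that the following holds on the reshuffled network. If*

$$n\ge192\,(1+8/\omega)(\Delta T)^3,$$

*then the outputs of every $T$-round span method, even with repetition, satisfy*

$$\frac1n\sum_{i=1}^n\mathbb E\|x_i-x^*\|^2\ \ge\ \frac{\omega}{48(\omega+32\Delta T)}.\tag{3}$$

*If $n\ge6(\Delta+1)^{2T}$, then (3) holds even with forwarding. For methods whose coefficients and rebroadcast decisions do not depend on the draws of $Q$, the dimension need not be large.*

The expectation in (3) includes the graphs. Hence each method obeys the same bound on some fixed graph sequence.

**Theorem 2.** *Under Assumption 1, for every compressor with parameter $\omega$ and every $\varepsilon\in(0,1)$, Algorithm 1 reaches accuracy $\varepsilon$ in $O(\kappa^3\chi^2(1+\omega)\varepsilon^{-2})$ rounds.*

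**Corollary 1.** *Fix $\kappa\ge1$, $\chi>1$ and $\omega>0$. Take the worst case over $n$, $d$, the functions, the compressor, and networks satisfying Assumption 1. Then the optimal number of rounds for span methods is $\Theta(\varepsilon^{-2})$, with or without forwarding. Without forwarding, no span method has a worst-case bound polynomial in $\log(n/\varepsilon)$.*

The next two results concern fixed $n$.

**Theorem 3.** *Under Assumption 2, for every compressor with parameter $\omega$ and every $\varepsilon\in(0,\frac12)$, Algorithm 2 reaches accuracy $\varepsilon$:*

*(a) in $O(\log\frac1\varepsilon)$ rounds with memory $n+2$;*

*(b) in $O\big((\log\frac1\varepsilon)^{1+1/p}\big)$ rounds with memory $3p+1$, for every integer $p\ge1$.*

*The constants depend only on $n,\mathcal B,\omega,\kappa$ and $p$.*

In the *rotating star*, agent $n$ is the hub and the other agents are leaves. In round $t$ there is one two-way link, between the hub and the leaf congruent to $t$ modulo $n-1$. Assumption 2 holds with $\mathcal B=n-1$.

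**Theorem 4.** *Fix a test compressor and $1\le h\le n-3$, and put*

$$\ell=\Big\lfloor\frac{n(h+1)}{n-2-h}\Big\rfloor+1.$$

*For every sufficiently small $\varepsilon$ and sufficiently large $d$, there is an instance with $\kappa=3$ on the rotating star with the following property. Every span method with memory $h$, without repetition or forwarding, needs at least $c\,(\log\frac1\varepsilon)^{1+1/(4\ell)}$ rounds to reach accuracy $\varepsilon$. Here $c>0$ depends only on $n$ and $\omega$.*

If $h\le n/2-2$, then $\ell\le2h+3$. So for $4\le h\le n/2-2$, the optimal exponent of $\log\frac1\varepsilon$ lies between $1+\frac1{8h+12}$ and $1+\frac1{\lfloor(h-1)/3\rfloor}$. The proof of Theorem 4 needs fresh packets: by repeating each packet $n-1$ times, the agents could simulate a fixed star.

## 4 Conclusion

For span methods, the network-size-independent linear rates of compressed decentralized optimization do not survive time variation. The optimal complexity becomes $\Theta(\varepsilon^{-2})$. On a network of fixed size, addressed surpluses restore linear convergence, and with fresh packets this takes about $n$ stored vectors.

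We have not determined the optimal dependence on $\kappa$ and $\chi$, and our constants in Theorem 3 grow very rapidly with $n$. It is also open whether the memory threshold persists on graphs that are connected in every round.

# Appendices

## A Lemma 1 and its proof

In both hard instances, every gradient is a linear combination of the query point and finitely many orthonormal *instance vectors*. Hence every vector in a run is a combination of instance vectors and errors.

Let $\mathcal F_t$ be the event that, during the first $t$ rounds:

- every compressed vector $v\ne0$ has an error of length at least $\frac12\sqrt\omega\|v\|$; and
- the instance vectors and the normalized nonzero errors have a Gram matrix with spectrum in $[\frac12,2]$.

These events decrease with $t$.

**Lemma 1.** *For either test compressor and sufficiently large $d$, the instance vectors can be chosen so that $\Pr(\mathcal F_T)\ge\frac34$ for every span method, even with forwarding.*

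*Proof.* For the spherical compressor, the first condition always holds. Let $N$ be $nT$ plus the number of instance vectors. Each off-diagonal Gram entry has second moment at most $1/d$. By Markov's inequality, the Gram matrix is within $\frac12$ of the identity in Frobenius norm with probability at least $1-4N^2/d$.

For the sparsifier, take normalized indicators of disjoint blocks, each of size proportional to $d$. Draw the $nT$ masks in advance. The blocks and the masks used so far cut the coordinates into a bounded number of cells, and every vector formed so far is constant on each cell. By the law of large numbers, with probability tending to one as $d\to\infty$, every mask contains a fraction $q+o(1)$ of every earlier cell within the blocks. Then, uniformly over vectors $v,v'$ that are constant on cells and supported on the blocks,

$$\|Q(v)-v\|^2=(\omega+o(1))\|v\|^2,\qquad\langle Q(v)-v,v'\rangle=o(1)\|v\|\|v'\|.$$

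Both conditions follow. ∎

On $\mathcal F_t$ we introduce a new inner product that makes the instance vectors and normalized errors exactly orthonormal. We write $|\cdot|$ for its norm, and use this inner product for vectors of the run in Appendices B and E. We have $\frac12|v|^2\le\|v\|^2\le2|v|^2$. Every fresh packet has the form

$$v+\xi,\qquad|\xi|\ge\sigma|v|,\qquad\sigma^2:=\omega/8,\tag{4}$$

where $\xi$ is orthogonal to $v$, to the instance vectors, and to all other errors.

## B Proof of Theorem 1

There is one instance vector $e$. Give $a_i=e$ to $\lceil n/2\rceil$ agents and $a_i=0$ to the rest, whom we call *empty*. Then $x^*=\theta e$ with $\theta\ge\frac12$, and at least $n/3$ agents are empty. We may assume that no agent discards anything.

Fix an agent $w$. Let $P_1,P_2,\dots$ be the distinct nonzero packets it receives, scaled to unit length. There are at most $\Delta T$ of them. Let $\xi_k$ be the normalized error of $P_k$, and put $C_{kl}=\langle P_l,\xi_k\rangle$. By (4),

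$$C_{kk}\ge\bar\sigma:=\frac{\sigma}{\sqrt{1+\sigma^2}},\qquad\langle P_l,e\rangle^2\le\frac1{1+\sigma^2}.\tag{5}$$

The quantity $X_w=\sum_{k\ne l}C_{kl}^2$ measures how well one received packet can cancel the error of another.

**Step 1: an empty agent with small $X_w$ is inaccurate.** Suppose $\mathcal F_T$ holds and $X_w\le\bar\sigma^2/4$. Then $|Cc|\ge\bar\sigma|c|/2$ for every coefficient vector $c$.

The output of $w$ is $\sum_lc_lP_l$ plus a combination of its own errors. Those errors are orthogonal to $e$ and to every $\xi_k$. Put $\alpha=|c|\sqrt{\Delta T/(1+\sigma^2)}$. By (5), the component of the output along $e$ is at most $\alpha$. Its components along the $\xi_k$ form the vector $Cc$. Therefore

$$|x_w-x^*|^2\ge(\theta-\alpha)_+^2+\frac{\sigma^2\alpha^2}{4\Delta T}\ge\frac{\theta^2\sigma^2}{\sigma^2+4\Delta T}\ge\frac{\omega}{4(\omega+32\Delta T)}.\tag{6}$$

**Step 2: without forwarding, $X_w$ is usually small.** Let $K_u^t$ be the span of $a_u$ and all packets that $u$ has sent or received before round $t$. Its dimension is at most $D=(\Delta+1)T$. Let $E_u^t$ be the span of the errors made by $u$ before round $t$. On $\mathcal F_{t-1}$, define

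$$Y_t(u,u')=\big\|\mathrm{proj}_{K_u^t}\,\mathrm{proj}_{E_{u'}^t}\big\|_F^2,$$

and set $Y_t=0$ otherwise. These numbers are independent of $\mathcal G(t)$. The spaces $E_{u'}^t$ are mutually orthogonal, so

$$\sum_{u,u'}Y_t(u,u')\le nD.\tag{7}$$

By König's theorem, the edges of $H$ split into $\Delta$ permutations. Thus each agent has $\Delta T$ reception slots, and in each slot $k$ the map from receiver $w$ to sender $u_k(w)$ is a permutation. Write $t_k$ for the round of slot $k$. Index each packet by the first slot in which $w$ receives it, and set $C_{kl}=0$ if either slot indexes no packet.

Fix slots $k\ne l$ and let $t=\max(t_k,t_l)$. If $\xi_k$ is created in round $t$, it occurs in no other packet sent by that round, so $C_{kl}=0$. Otherwise $\xi_k\in E_{u_k(w)}^t$. There are three cases.

*Case $t_l>t_k$.* Apart from a possible new error, $P_l$ lies in $K^t_{u_l(w)}$. Hence $C_{kl}^2\le Y_t(u_l(w),u_k(w))$. Given the past, $u_l(w)$ is uniform over the agents other than $w$, while $u_k$ is a fixed permutation. By (7), the expectation summed over $w$ is at most $nD/(n-1)$.

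*Case $t_l=t_k$.* The same bound on $C_{kl}^2$ holds. Now $(u_l(w),u_k(w))$ is a uniform pair of distinct agents other than $w$. Summing over $w$ again gives at most $nD/(n-1)$.

*Case $t_l<t_k$.* The unit vector $P_l$ is determined before round $t$, and $C_{kl}^2$ is at most the squared length of its projection on $E^t_{u_k(w)}$. These spaces are orthogonal and the sender is uniform. The expectation is thus at most $1/(n-1)$ for each $w$.

Summing over pairs of slots gives

$$\sum_w\mathbb E[\mathbb 1_{\mathcal F_T}X_w]\le(\Delta T)^2\frac{nD}{n-1}\le4(\Delta T)^3.$$

Let $w$ be a uniformly random empty agent. Since $\bar\sigma^{-2}=1+8/\omega$, Markov's inequality yields

$$\Pr(\mathcal F_T\text{ and }X_w>\bar\sigma^2/4)\le\frac{48(\Delta T)^3}{n\bar\sigma^2}\le\frac14.$$

By Lemma 1, (6) holds with probability at least $\frac12$. Converting to the Euclidean norm costs a factor $2$, and averaging over all agents costs a factor $3$. This proves (3).

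**Step 3: forwarding.** Fix an empty agent $w$. Let $A_T=\{w\}$, and let $A_{t-1}$ consist of $A_t$ and its in-neighbors in $\mathcal G(t)$. Then $A_t$ is independent of $\mathcal G(t)$ and has at most $(\Delta+1)^{T-t}$ members.

Say that round $t$ has a *collision* if two members of $A_t$ are adjacent or share an in-neighbor. Given that $A_t$ has $a$ members, this has probability at most

$$\frac{a(a-1)\Delta+\binom a2\Delta(\Delta-1)}{n-1}\le\frac{a^2(\Delta+1)^2}{n}.$$

The probability of any collision is therefore at most $\frac43(\Delta+1)^{2T}/n\le\frac14$.

Without collisions, the sets of agents whose errors can reach the different slots of $w$ are disjoint and exclude $w$. So $X_w=0$, Step 1 applies, and (3) follows as before.

**Step 4: small dimension.** Suppose the method's choices do not depend on the draws of $Q$. Condition on the graphs and on any other randomness, and regard each vector as a square-integrable function of those draws. In the inner product $\mathbb E\langle\cdot,\cdot\rangle$, the errors are exactly orthogonal to $e$ and to each other. For both test compressors, the error of $v$ has norm $\sqrt\omega$ times that of $v$. Thus (4) holds surely, and Steps 1–3 apply without Lemma 1. ∎

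## C Proof of Theorem 2 and Corollary 1

Consider one inner loop, conditioned on its starting vectors. Their mean $\bar x$ is preserved. Let $e_t^2=\frac1n\sum_i\mathbb E\|x_i-\bar x\|^2$, and put $u=t+t_0$ and $\gamma_t=2\chi/u$. Since $\|W-I\|_2\le2$ and $\gamma_t\le1/(\chi(1+4\omega))$,

$$e_{t+1}^2\le(1-\gamma_t/\chi)^2e_t^2+4\gamma_t^2\omega(e_t^2+\|\bar x\|^2)\le\Big(1-\frac2u\Big)e_t^2+\frac{16\chi^2\omega\|\bar x\|^2}{u^2}.$$

Multiplying by $u(u-1)$ and telescoping over $s$ steps gives

$$e_s^2\le\frac{t_0^2e_0^2}{s^2}+\frac{16\chi^2\omega\|\bar x\|^2}{s}.$$

For the prescribed number of steps, this is at most $\delta_k^2(e_0^2+\|\bar x\|^2)$. The bracket is the mean squared norm of the starting vectors.

We claim that after iteration $k$, in root mean square, the mean is within $R\beta^k$ of $x^*$ and the disagreement is at most $R\beta^k/(2\kappa)$. This holds for $k=0$.

An exact gradient step contracts by $1-1/\kappa$. Evaluating the gradients at the local points adds an error no larger than the disagreement. This gives the first bound for $k+1$.

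Each map $x\mapsto x-\nabla f_i(x)/L$ is nonexpansive and moves $0$ by at most $R$. So the next inner loop starts from vectors of root-mean-square norm at most $4R$. It ends with disagreement at most $4R\delta_{k+1}$, which is the second bound.

Take the least $K$ with $2\beta^K\le\varepsilon$. Summing the geometric series of loop lengths proves Theorem 2.

For the corollary, choose $\Delta$ with $\Delta-1$ a prime congruent to $1$ modulo $4$ and $2\sqrt{\Delta-1}/\Delta\le1-1/\chi$. There are arbitrarily large $\Delta$-regular graphs whose adjacency eigenvalues, apart from the simple eigenvalue $\Delta$, have modulus at most $2\sqrt{\Delta-1}$ [17]. Their reshuffled networks satisfy Assumption 1, so (3) gives the lower bound $\Omega(\varepsilon^{-2})$. Taking $\varepsilon$ to be a small constant times $n^{-1/6}$ forces $\Omega(n^{1/3})$ rounds without forwarding, which proves the last claim. ∎

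## D Proof of Theorem 3

In this appendix, norms of random vectors are root-mean-square norms. The norm of a tuple is that of the stacked vector.

**Lemma 2.** *Under Assumption 2 there are $\gamma>0$ and a multiple $\tau$ of $\mathcal B$, depending only on $n,\mathcal B,\omega$, with the following property. Starting at a window boundary, $\tau$ rounds of (2) halve the norm of $\tilde r=(r_i)_{i\ne b}$.*

*Proof.* Let $\gamma=1/N$ for an integer $N\ge2n$. Without compression, (2) multiplies $\tilde r$ by a nonnegative matrix with column sums at most one.

Follow a unit mass placed at one agent, and divide time into blocks of $N\mathcal B$ rounds. During a block, an agent retains at least the fraction $\zeta=4^{-n\mathcal B}$ of any mass it has or receives. Suppose every member of a nonempty set $S\not\ni b$ starts a block with mass at least $a$. Some edge leaving $S$ appears in at least $N/n^2$ rounds of the block. At the end of the block, its head and all members of $S$ have mass at least $a\zeta^2/n^2$.

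After $n-1$ blocks, $b$ has therefore absorbed at least $c_0=(\zeta^2/n^2)^{n-1}$, which does not depend on $N$. Choose $s$ with $\sqrt n(1-c_0)^s\le\frac14$, and let $\tau=s(n-1)N\mathcal B$. The product of the $\tau$ matrices has spectral norm at most $\frac14$, and every partial product has norm at most $\sqrt n$.

Compression adds martingale differences, each with second moment at most $\gamma^2n^2\omega\|\tilde r_t\|^2$. Put $\eta=\tau\gamma^2n^3\omega$ and $M=\max_{t\le\tau}\|\tilde r_t\|^2$. Then

$$M\le n\|\tilde r_0\|^2+\eta M,\qquad\|\tilde r_\tau\|^2\le\tfrac1{16}\|\tilde r_0\|^2+\eta M.$$

Since $\eta=O(1/N)$, we can arrange $\eta\le1/(16n)$. Then $M\le2n\|\tilde r_0\|^2$ and $\|\tilde r_\tau\|^2\le\frac14\|\tilde r_0\|^2$. ∎

Set $\theta=1/(15\kappa)$ and $\delta=\theta(1-\beta)/(4p\sqrt n)$, with $p=1$ for the persistent tracker.

**Lemma 3.** *If $\|u^j-u^{j-1}\|\le M\beta^j$ for all $j\le k$, then either tracker has error at most $\theta M\beta^k$ at step $k$. Over $K$ steps, the persistent tracker uses $O(K)$ rounds and the checkpoint tracker uses $O(K^{1+1/p})$.*

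*Proof.* The error of a delivery is at most $\sqrt n\|\tilde r\|$. For the persistent tracker, the undelivered norm satisfies $U_k\le\delta(U_{k-1}+M\beta^k)$. Since $\beta\ge\frac12$ and $\delta\le\frac14$, induction gives $U_k\le2\delta M\beta^k$. Each step takes a constant number of rounds.

For the checkpoint tracker, the estimate is a sum of at most $p$ deliveries, made at the steps $j=k,k',k'',\dots$. The input at step $j$ has norm at most $M\beta^{j'}/(1-\beta)$. If $l$ is the position of the digit erased from $j$, then $j'+w^{l+1}>k$. That delivery thus contributes an error of at most $\sqrt n\,\delta M\beta^k/(1-\beta)$.

Finally, position $l$ occurs at most $K/w^l$ times and costs $O(w^{l+1})$ rounds each time. The total is $O(pKw)$. ∎

We show by induction that $\|x^k-x^*\|\le2R\beta^k$. This holds for $k=1$. Assume it up to $k$.

Then $\|x^j-x^{j-1}\|\le6R\beta^j$ for $j\le k$, where $x^0=0$. Lemma 3 gives $\|x_b^j-x^j\|\le6\theta R\beta^j\le R\beta^j$. Hence the inputs of the gradient tracker have increments of norm at most $9R\beta^j$. For $j=1$ this uses $x_b^1=0$ and the bound on $\nabla f_i(0)$.

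By Lemma 3 and smoothness, $\|G^k-\nabla f(x^k)/L\|\le15\theta R\beta^k$. Therefore

$$\|x^{k+1}-x^*\|\le\Big(2\big(1-\tfrac1\kappa\big)+\tfrac1\kappa\Big)R\beta^k=2R\beta^{k+1}.$$

Each output is within $3R\beta^K$ of $x^*$. So $K=O(\kappa\log\frac1\varepsilon)$ suffices, and Lemma 3 gives both round counts. ∎

## E Proof of Theorem 4

The instance below reveals its minimizer one piece at a time, and only to a leaf that already has an accurate estimate. We show that a fast method must then store approximate linear relations among the agents at many different scales. Each scale consumes separate memory.

### E.1 The instance

Let $m=n-1$. Fix a smooth function $\psi$ equal to $1$ on $[0,\frac12]$ and to $0$ on $[1,\infty)$. For a unit vector $g$, the function $u\mapsto(g^Tu)\psi(\|u\|)$ has Hessian norm at most an absolute constant $C_\psi\ge1$. Put

$$\rho=\min\Big\{\frac1{100},\frac1{4nC_\psi}\Big\},\qquad J=\Big\lfloor\frac{\log(1/(2\varepsilon))}{\log(1/\rho)}\Big\rfloor.$$

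The instance vectors are $g_1,\dots,g_J,\eta_1,\dots,\eta_{J-1}$. For $1\le j<J$, *gate $j$* is the open Euclidean ball of radius $\rho^j/2$ around

$$y_j=\sum_{l\le j}\rho^lg_l+\frac{\rho^j}8\eta_j.$$

It belongs to the leaf congruent to $j$ modulo $m$. Define $f_i(x)$ as $\frac12\|x\|^2$ minus the sum, over the gates of $i$, of

$$n\rho^{j+1}\,g_{j+1}^T(x-y_j)\ \psi\big(2\|x-y_j\|/\rho^j\big).$$

Leaf $m$ has the further term $-n\rho\,g_1^Tx$.

Each gate term has Hessian norm at most $2n\rho C_\psi\le\frac12$, and is affine on the concentric ball of radius $\rho^j/4$. That smaller ball contains gate $j+1$ and the point $\sum_{l\le J}\rho^lg_l$. So the Hessians of the gate terms have disjoint supports, and $\frac12I\preceq\nabla^2f_i\preceq\frac32I$. It also follows that $x^*=\sum_{l\le J}\rho^lg_l$. The origin lies in no gate, so we may take $R=1$.

Work on $\mathcal F_T$. A gate is *opened* when its owner first queries a point inside it. Suppose exactly the gates $1,\dots,j-1$ are open. Then no vector held by any agent has a component along $g_l$ for $l>j$, or along $\eta_l$ for $l\ge j$. Such a vector is at Euclidean distance at least $\rho^l/\sqrt2$ from $y_l$ for $l>j$.

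Hence gates open in order. Their opening rounds satisfy $t_1<t_2<\cdots$, because consecutive gates have different owners.

If gate $J-1$ is not opened, every output has error at least $\rho^J/\sqrt2\ge\sqrt2\,\varepsilon$. In view of Lemma 1, it suffices to prove the following: for large $J$, on $\mathcal F_T$, opening all gates requires $T\ge cJ^{1+1/(4\ell)}$. Assume from now on that all gates are opened.

### E.2 Following a relation backward in time

Let $V_i^j$ be the span of the following vectors:

- the memory of agent $i$ after round $t_j$;
- $g_{l+1}$ and $y_l$ for its gates $l\le j$;
- $g_1$, if $i=m$.

Let $Z^j=\bigoplus_iV_i^j$, with $|z|^2=\sum_i|z_i|^2$. Then $\dim V_n^j\le h$ and $\dim Z^j\le N_0:=nh+2J$.

Let $\Lambda=\{\lambda\in\mathbb R^n:\lambda_n=0,\ \sum_i\lambda_i=0\}$, which has dimension $n-2$. For a tuple $z$ and $\lambda\in\Lambda$, write

$$\Sigma z=\sum_iz_i,\qquad D(z,\lambda)=\Big(\sum_i|z_i-\lambda_ix^*|^2\Big)^{1/2}.$$

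Note that $|\Sigma z|\le\sqrt n\,D(z,\lambda)$.

For $j<j'$, enlarge each $V_i^j$ by the agent's own errors, received packets, and new gate vectors $g_{l+1},y_l$ from rounds $t_j+1,\dots,t_{j'}$. Let $Z^{j,j'}$ be the direct sum of the enlarged spaces. They contain every vector that the agents handle in those rounds, and $Z^{j'}\subseteq Z^{j,j'}$.

**Lemma 4.** *There is a constant $\Gamma=\Gamma(n,\omega)>1$ such that for each $z\in Z^{j,j'}$ there is $\hat z\in Z^j$ with:*

*(a) $|\Sigma\hat z|\le10^{j'-j}|\Sigma z|$;*

*(b) $D(\hat z,\lambda)\le\Gamma^{t_{j'}-t_j}D(z,\lambda)$ for all $\lambda\in\Lambda$;*

*(c) $|\hat z-z|\le\Gamma^{t_{j'}-t_j}|\Sigma z|$, provided $z_n=0$.*

*Proof.* Undo the transmissions and gate openings one at a time, in reverse order. There are at most $n+1$ per round. A superscript $\circ$ marks a vector available to the agent before the event being undone. Put $b(z)=|\Sigma z|+|z_n|$.

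*A transmission of $v+\xi$ from $u$ to $w$.* Write $z_u=z_u^\circ+\alpha\xi$ and $z_w=z_w^\circ+\alpha'(v+\xi)$, with $\alpha'=0$ if nobody receives the packet. Replace these components by $z_u^\circ+\alpha'v$ and $z_w^\circ$.

This removes the orthogonal component $(\alpha+\alpha')\xi$ from $\Sigma z$, so $|\Sigma z|$ does not increase. The tuple moves by at most

$$(2+2/\sigma)\max(|\alpha|,|\alpha'|)\,|\xi|.$$

Since $\xi\perp x^*$, we have $\max(|\alpha|,|\alpha'|)|\xi|\le D(z,\lambda)$. The same quantity is also at most $b(z)$. Indeed, $|\alpha+\alpha'||\xi|\le|\Sigma z|$, and either $\alpha'=0$ or one of $u,w$ is the hub.

*The opening of gate $l$ by $u$ with query $v$.* Write $z_u=z_u^\circ+\alpha g_{l+1}+\alpha'(y_l-v)$, and replace it by $z_u^\circ$. The components of $\Sigma z$ along $g_{l+1}$ and $\eta_l$ are $\alpha$ and $\alpha'\rho^l/8$. Also $|y_l-v|\le\rho^l$. So the tuple moves by at most $9|\Sigma z|$, and $|\Sigma z|$ grows by a factor of at most $10$.

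This proves (a). Let $\Gamma_0=\max\{3+2/\sigma,\ 1+9\sqrt n\}$. Each event moves the tuple by at most $(\Gamma_0-1)\min\{D,b\}$, and multiplies each of $D$ and $b$ by at most $\Gamma_0$. Taking $\Gamma=\Gamma_0^{n+1}$ gives (b), and summing the moves gives (c). ∎

### E.3 Consequences of steady progress

Put $P=16T/J$. There is an index $j\in[J/4,3J/4]$ such that $|t_{j'}-t_j|\le P|j'-j|$ for all $j'$.

To see this, note that every index that fails lies in an interval $I$ of indices over which the opening time grows by more than $P|I|/2$. A minimal cover of the failing indices by such intervals covers each index at most twice. So fewer than $4T/P=J/4$ indices fail.

Fix such a $j$, and let $A=\lceil P\log\Gamma/\log(1/\rho)\rceil$. Then $\Gamma^{|t_{j'}-t_j|}\le\rho^{-A|j'-j|}$. Since $T\ge J-1$, we have $A=O(T/J)$.

**Lemma 5.** *There is $s_0=s_0(n)$ such that the following hold for all $\lambda\in\Lambda$.*

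*(a) If $s\ge s_0$ is an integer and $j+2s<J$, then some $z\in Z^j$ satisfies*

$$|\Sigma z|\le\rho^{j+s/4}|\lambda|,\qquad D(z,\lambda)\le\rho^{j-2As}|\lambda|.$$

*(b) If $z\in Z^j$ has $z_n=0$, and $1\le r<j$ is an integer, then*

$$D(z,\lambda)+\rho^{-Ar}|\Sigma z|\ge\rho^{j-r+2}|\lambda|.$$

*Proof.* (a) Take $s_0\ge m$. Each leaf $i$ opens one of the gates $j+s,\dots,j+s+m-1$, using a query $v_i$ with $|v_i-x^*|\le2\rho^{j+s}$. Apply Lemma 4 to the tuple $(\lambda_iv_i)$, with zero at the hub. The resulting $z$ satisfies

$$D(z,\lambda)\le2\rho^{j+s-2As}|\lambda|,\qquad|\Sigma z|\le2\sqrt n\,10^{s+m}\rho^{j+s}|\lambda|.$$

Since $10\le\rho^{-1/2}$, the claim follows for large $s_0$.

(b) Lemma 4(c) gives $\hat z\in Z^{j-r}$ within $\rho^{-Ar}|\Sigma z|$ of $z$. No component of $\hat z$ involves $g_{j-r+2}$. Hence $D(\hat z,\lambda)\ge\rho^{j-r+2}|\lambda|$. ∎

### E.4 Counting scales

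First we show that the map $\Sigma$ on $Z^j$ has at most $n(h+1)$ singular values below $\frac13$. For $l+m\le j$, the space of the owner of gate $l$ contains

$$\eta_l':=8\rho^{-l}(y_l-y_{l+m})=\eta_l-\rho^m\eta_{l+m}-8\sum_{s=1}^m\rho^sg_{l+s}.$$

The vectors $g_l$ and $\eta'_l$, each placed in its owner's component, span a subspace of $Z^j$ of codimension at most $nh+m$. The map $g_l\mapsto g_l$, $\eta_l\mapsto\eta'_l$ differs from the identity by a sum of shifts of total norm at most $10\rho\le\frac12$. So a tuple in this subspace with coefficient vector $c$ has $|\Sigma z|\ge|c|/2$ and $|z|\le3|c|/2$. The min-max principle proves the claim.

Choose an orthonormal basis $(e_k)$ of $Z^j$ whose images $\Sigma e_k$ are orthogonal, with lengths $\nu_k$. Let $p_k(\lambda)$ be the inner product of $e_k$ with the tuple $(\lambda_ix^*)_i$. Let $\pi_k$ be the norm of this linear functional on $\Lambda$. Define

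$$s_l=(12A^2)^{l-1}\lceil\sqrt J\rceil,\qquad a_l=\rho^{j+s_l/4},\qquad D_l=\rho^{j-2As_l}.$$

Suppose, for a contradiction, that $s_{\ell+1}\le J/10$. For large $J$, Lemma 5(a) then applies to $s_1,\dots,s_{\ell+1}$.

Apply it with $s=s_l$ to a unit vector $\lambda$ with $p_k(\lambda)=\pi_k$. The $k$-th coordinate of the resulting $z$ is at least $\pi_k/2$ away from either $0$ or $\pi_k$. Thus

$$\nu_k\pi_k\le2a_l\quad\text{or}\quad\pi_k\le2D_l.\tag{8}$$

Call $k$ *critical at level $l$* if $6D_l<\pi_k\le6D_{l+1}$. An index is critical at no more than one level. Since $a_l\le D_l$, (8) shows that a critical index has $\nu_k<\frac13$. So the levels $1,\dots,\ell$ have at most $n(h+1)$ critical indices in total. By the definition of $\ell$, some level $l\le\ell$ has fewer than $n-2-h$.

For this level, define the linear map

$$z(\lambda)=\sum_{k:\ \pi_k>6D_{l+1}}p_k(\lambda)\,e_k.$$

The hub's space has dimension at most $h$, and $\dim\Lambda=n-2$. Hence there is a unit vector $\lambda\in\Lambda$ such that $z(\lambda)_n=0$ and $p_k(\lambda)=0$ for every $k$ critical at level $l$. Write $z=z(\lambda)$.

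By (8) at level $l+1$, we have $|\Sigma z|\le2\sqrt{N_0}\,a_{l+1}$. By Lemma 5(a), the tuple $(\lambda_ix^*)_i$ is within $D_l$ of $Z^j$. Each of its coordinates omitted from $z$ has size at most $6D_l$. Therefore $D(z,\lambda)\le7\sqrt{N_0}\,D_l$.

Now apply Lemma 5(b) with $r=3As_l$, which is less than $j$. Since $\rho^{-Ar}a_{l+1}=\rho^j\le D_l$, we obtain

$$9\sqrt{N_0}\,\rho^{j-2As_l}\ge\rho^{j-3As_l+2}.$$

This implies $\rho^{2-\sqrt J}\le9\sqrt{nh+2J}$, which is false for large $J$.

Consequently $(12A^2)^\ell\lceil\sqrt J\rceil>J/10$, and so $A=\Omega(J^{1/(4\ell)})$. Since $A=O(T/J)$, we conclude that $T\ge cJ^{1+1/(4\ell)}$. ∎

## References

[1] D. Kovalev, E. Gasanov, A. Gasnikov, P. Richtárik. Lower bounds and optimal algorithms for smooth and strongly convex decentralized optimization over time-varying networks. NeurIPS, 2021.

[2] A. Koloskova, S. Stich, M. Jaggi. Decentralized stochastic optimization and gossip algorithms with compressed communication. ICML, 2019.

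[3] D. Kovalev, A. Koloskova, M. Jaggi, P. Richtárik, S. Stich. A linearly convergent algorithm for decentralized optimization: Sending less bits for free! AISTATS, 2021.

[4] X. Liu, Y. Li, R. Wang, J. Tang, M. Yan. Linear convergent decentralized optimization with compression. ICLR, 2021.

[5] Z. Song, L. Shi, S. Pu, M. Yan. Compressed gradient tracking for decentralized optimization over general directed networks. IEEE Trans. Signal Processing, 2022.

[6] Y. Chen, A. Hashemi, H. Vikalo. Decentralized optimization on time-varying directed graphs under communication constraints. ICASSP, 2021; arXiv:2005.13189.

[7] Y. Chen, A. Hashemi, H. Vikalo. Communication-efficient variance-reduced decentralized stochastic optimization over time-varying directed graphs. arXiv:2101.09583.

[8] S. Kar, J. M. F. Moura. Distributed consensus algorithms in sensor networks with imperfect communication: Link failures and channel noise. IEEE Trans. Signal Processing, 2009.

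[9] H. Reisizadeh, B. Touri, S. Mohajer. Distributed optimization over time-varying graphs with imperfect sharing of information. IEEE Trans. Automatic Control, 2023.

[10] X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and nearly optimal algorithms in distributed learning with communication compression. NeurIPS, 2022.

[11] Y. He, X. Huang, Y. Chen, W. Yin, K. Yuan. Lower bounds and accelerated algorithms in distributed stochastic optimization with communication compression. arXiv, 2023.

[12] A. Tyurin. Optimality in decentralized optimization under bandwidth constraints. arXiv:2603.20735.

[13] Y. Wu, P. Minero, M. Wigger. Insufficiency of linear-feedback schemes in Gaussian broadcast channels with common message. IEEE Trans. Information Theory, 2014.

[14] Y. Lu, C. De Sa. Moniqua: Modulo quantized communication in decentralized SGD. ICML, 2020.

[15] P. Frasca, R. Carli, F. Fagnani, S. Zampieri. Average consensus on networks with quantized communication. Int. J. Robust and Nonlinear Control, 2009.

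[16] K. Cai, H. Ishii. Average consensus on general strongly connected digraphs. Automatica, 2012.

[17] A. Lubotzky, R. Phillips, P. Sarnak. Ramanujan graphs. Combinatorica, 1988.
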